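# On the Impossibility of Saving Labels over Empirical Risk Minimization for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning cannot be guaranteed to save any fraction of the labels that empirical risk minimization (ERM) needs to learn a linear classifier. The comparison is made one distribution at a time, as the excess error tends to zero. Without noise, a vanishing fraction of the labels is known to suffice. We prove that in a fixed dimension, for every noise bound $0<\mu\le 1/4$, every ERM learner and every active learner, there is a single distribution on which the ratio of their label complexities has upper limit at least $(1-\mu)^3$. The best guaranteed ratio therefore jumps from $0$ to exactly $1$ as soon as bounded noise is allowed. In particular, Hanneke's conjecture on activized ERM fails for halfspaces, even when weakened to a constant-factor saving. The proof forces ERM to decode part of the target by overfitting two mislabeled points.

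## 1 Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent draws from an unknown distribution $P$ on $\mathbb R^d\times\{0,1\}$, and consider the class of halfspaces
$$\mathcal H_d:=\{x\mapsto \mathbf 1\{\langle a,x\rangle+b>0\}: a\in\mathbb R^d,\ b\in\mathbb R\}.$$
The *excess error* of a classifier $h$ is
$$\mathcal E(h):=P\{h(X)\ne Y\}-\inf_{h'\in\mathcal H_d}P\{h'(X)\neq Y\}.$$

An *ERM learner* returns a halfspace with the fewest mistakes on the first $n$ pairs, breaking ties in any way. An *active learner* with budget $n$ sees the whole pool $X_1,X_2,\dots$, adaptively requests at most $n$ labels, and returns any classifier. Both may be randomized. The *label complexity* $\Lambda_{\mathsf A}(\epsilon,P)$ of a learner $\mathsf A$ is the least $n$ such that its expected excess error is at most $\epsilon$ for all budgets $n'\ge n$.

We ask how much of the labeling cost of ERM an active learner can be guaranteed to save. The following notion, due to Hanneke (2012), describes the most favorable answer.

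**Definition 1.** A distribution $P$ is *nontrivial* for a learner $\mathsf B$ if $\Lambda_{\mathsf B}(\epsilon,P)$ is finite and grows faster than every power of $\ln(1/\epsilon)$. An active learner $\mathsf A$ *activizes* $\mathsf B$ on a family $\mathcal P$ if, for every nontrivial $P\in\mathcal P$, there is a constant $c\ge1$ such that
$$\Lambda_{\mathsf A}(c\epsilon,P)=o\big(\Lambda_{\mathsf B}(\epsilon,P)\big)\qquad\text{as }\epsilon\to0.$$

Hanneke requires this for every upper bound on $\Lambda_{\mathsf B}$ as well, so an impossibility result under Definition 1 also holds under his definition.

Balcan, Hanneke and Vaughan (2010) obtained such improvements for all VC classes, with noiseless labels and a known marginal. Hanneke (2012) removed the dependence on the marginal, and Yang and Hanneke (2013) allowed labels to be flipped at a uniform rate. For general noise, Hanneke (2012, Section 6) exhibited a purpose-built passive learner that cannot be activized. He conjectured that ERM behaves better: for every VC class, some ERM learner can be activized on the family of all distributions (his Conjecture 23). As evidence, he showed that active learning improves on the known *upper bounds* for passive learning under broad noise conditions. More recently, Hanneke (2025) proved an advantage for agnostic active learning in the minimax sense. The lower bounds of Kääriäinen (2006) and Hanneke and Yang (2015) are also minimax. Their hard distribution changes with $\epsilon$, so they do not address Definition 1.

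The conjecture concerns all VC classes, and deciding it would not by itself answer our question. It could fail on a contrived class and still hold for linear classifiers. It could also fail while a large constant-factor saving remains available when the noise is small. We rule out both possibilities. For halfspaces in a fixed dimension, under arbitrarily small bounded noise, no fixed fraction of the labels can always be saved.

The reason is that the location of the noise can carry information about the target. Hanneke's purpose-built learner is designed to use such information. We show that the geometry of halfspaces can force *every* ERM learner to use it, almost as efficiently as any active learner could.

Section 2 states and proves the theorem. Section 3 derives the exact value of the best guaranteed saving, gives a family on which ERM can be activized, and compares the theorem with known upper bounds. Section 4 lists what remains open.

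#### Notation

We say that $P$ has *noise bounded by* $\mu<1/2$ if some $h^\star\in\mathcal H_d$ satisfies $P\{Y\ne h^\star(X)\mid X\}\le\mu$ almost surely. With $\rho(h):=P\{h(X)\ne h^\star(X)\}$, we then have $(1-2\mu)\rho(h)\le\mathcal E(h)\le\rho(h)$. The output of $\mathsf A$ with budget $n$ is $\mathsf A_n$. Learners are assumed measurable. Constants in $O(\cdot)$ depend only on $\mu$ and $d$.

## 2 Main Result

**Theorem 1.** *Let $d\ge265$, $0<\mu\le1/4$ and $\gamma=\mu^2/1600$. There are a distribution $\pi$ on $\mathbb R^d$ and a sequence $\epsilon_k\to0$ with the following property. For every ERM learner $\mathsf B$ and every active learner $\mathsf A$, there is a distribution $P$, with marginal $\pi$ and noise bounded by $\mu$, that is nontrivial for $\mathsf B$ and satisfies*
$$\limsup_{k\to\infty}\ \frac{\Lambda_{\mathsf A}(\epsilon_k^{1-\gamma},P)}{\Lambda_{\mathsf B}(\epsilon_k,P)}\ \ge\ (1-\mu)^3. \tag{1}$$

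**Remark.** The active learner may depend on $\pi$, $\mu$ and $\mathsf B$. It is allowed excess error $\epsilon^{1-\gamma}$, which eventually exceeds $c\epsilon$ for every constant $c$. The dimension and the exponents below are chosen for ease of checking.

### 2.1 Proof Outline

The target is specified by one choice at each of infinitely many levels. Put $D=33$. Let $q_1\ge 4096$ be a power of two, sufficiently large in terms of $\mu$, and let $q_{k+1}=q_k^{1000}$. At level $k$ we write
$$q=q_k,\qquad Q=q^{12},\qquad N=Q^D=q^{396},\qquad r=q^{-399},$$
and add a subscript when another level is meant.

Split $[0,1)$ into $Q$ equal blocks and each block into $Q$ equal *cells*. Index the cells by pairs $(\alpha,\alpha')\in\mathbb F_Q^2$, where $\alpha$ names the block and $\alpha'$ the position within it. A *trimmed cell* is the closed interval left after removing length $Q^{-3}$ from each end of a cell. The *grid* of level $k$ consists of the multiples of $Q^{-16}$ in $[0,1]$. It contains the endpoints of all trimmed cells of levels at most $k$.

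Fix a set $S_k\subset\mathbb F_Q$ of $q$ slopes. A *line* $L$ is the union of the cells with $\alpha'=s\alpha+t$, for some $s\in S_k$ and $t\in\mathbb F_Q$. Let $L^\circ$ be the union of its trimmed cells. Distinct lines share at most one cell. We number the lines by $z(L)\in\{1,\dots,qQ\}$.

**Definition 2.** A *choice* at level $k$ is an element $p=(s,t_1,\dots,t_D)$ of $S_k\times\mathbb F_Q^D$. Let $L_i(p)$ be the line with slope $s$ and intercept $t_i$, and let $z_i(p)=z(L_i(p))$. A *node* of depth $k\ge0$ is a sequence $(p_1,\dots,p_k)$ of choices. For $k\ge1$, its *patch* is
$$G(p_1,\dots,p_k):=\big\{u\in[0,1)^D:\ u_i\in L_i^\circ(p_k)\text{ for all }i,\ \ u_1\notin L_1(p_j)\text{ for all }j<k\big\}.$$
For an infinite sequence $\theta=(p_1,p_2,\dots)$, we write $\theta|k$ for its first $k$ terms.

There are $qN$ choices at level $k$ and at most $q$ nodes of depth $k-1$. The patches along $\theta$ are disjoint. A point and a slope determine the intercepts, so a fixed point lies in $G(p_1,\dots,p_k)$ for at most a fraction $1/N$ of the choices $p_k$.

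Each line has one cell in every block, and lines of earlier levels are unions of blocks. Hence, for large $q_1$,
$$\frac1N\ \ge\ \operatorname{vol}G(\theta|k)\ \ge\ \frac1N\Big(1-\frac2Q\Big)^{D}\Big(1-\sum_{j<k}\frac1{Q_j}\Big)\ \ge\ \frac{1-\mu/2}{N}. \tag{2}$$

Nearly all the mass of $\pi$ will lie on a copy of the cube $[0,1)^D$. Labels there are $0$, except that on the patches along $\theta$ they are flipped with probability $\mu$. The argument then runs as follows.

- Each choice has a *marker*, a point of mass $r$. The marker of $p_k$ has label $1$ and the others have label $0$. There are too many markers to search with about $N\ln q$ labels.
- Two typical points of the patch determine $p_k$. We add noiseless points, called *fences* and *guards*, which ERM must label correctly, and noisy points, called *baits*. A halfspace that respects the former, and overfits one bait and two points of the patch, must label the markers correctly.
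- An active learner that has seen no flipped label in the patch does not know where to look. It finds one at almost the same rate as random sampling.

Some ingredients are familiar. The markers are points in convex position, as in the lower bound of Dasgupta (2004). We use one hidden choice per scale, with a coupling under which two experiments produce identical observations, as Mossel and Ohannessian (2015) do for the missing mass. We obtain a single distribution by randomizing the choices and applying Fatou's lemma, as in Antos and Lugosi (1998).

The only published result we need is the fast rate of ERM under bounded noise (Massart and Nédélec, 2006; see also Boucheron, Bousquet and Lugosi, 2005, Section 5.2). It gives a constant $C=C(d)$ such that, for noise bounded by $1/4$, every ERM learner and every $n\ge2$,
$$\mathbf P\{\rho(\mathsf B_n)>C\ln n/n\}\le n^{-2}. \tag{3}$$

### 2.2 Proof Details

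#### Tests

We describe data points by how they act on parameters. A parameter $y\in\mathbb R^{8D+1}=\mathbb R^{265}$ has a coordinate $\lambda$ and, for each $i\le D$, coordinates $a_{i0},\dots,a_{i3},\beta_i,\sigma_i,\tilde\beta_i,\tilde\sigma_i$. Define
$$f_i(x)=\lambda x^4+\sum_{\ell=0}^3a_{i\ell}x^\ell,\qquad \phi_i(z)=\sigma_i-2z\beta_i+z^2,\qquad \tilde\phi_i(z)=\tilde\sigma_i-2z\tilde\beta_i+z^2,$$
and $\Sigma=\sum_i\sigma_i$. For fixed $x$ and $z$, these are affine functions of $y$.

A *test* is an affine function $g$ of $y$. We extend it to a linear function of $w=(e,y)\in\mathbb R^{266}$ by multiplying its constant term by $e$. The classifier $w$ gives $g$ the label $\mathbf 1\{g(w)>0\}$. Tests will later be identified with points of $\mathbb R^{265}$, and these classifiers with halfspaces.

The cube point $u\in[0,1)^D$ is the test $-\sum_if_i(u_i)$. The *fences* of level $k$ are the tests $\pm a_{i\ell}-7\lambda$, together with the tests $-f_i(x)$ for $x$ on the grid of level $k$. They include the fences of all earlier levels.

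**Lemma 1.** *Suppose $w$ gives label $0$ to all fences of level $k$. Then there are sets $J_1,\dots,J_D$, each a union of at most two intervals of total length at most $50Q^{-4}$, such that every cube point $u$ labeled $1$ by $w$ satisfies*
$$u_i\in J_i\quad\text{and}\quad f_i(u_i)\le1518\,\lambda Q^{-16}\qquad\text{for all }i.$$

*Proof.* We have $|a_{i\ell}|\le7\lambda$. If $\lambda=0$, no cube point is labeled $1$. Otherwise, scale so that $\lambda=1$. Each $f_i$ is then $46$-Lipschitz on $[0,1]$ and nonnegative on the grid, so $f_i\ge-46Q^{-16}$ on $[0,1]$. If $\sum_if_i(u_i)<0$, each term is therefore at most $46DQ^{-16}=1518Q^{-16}$.

Let $J_i=\{x\in[0,1]:f_i(x)\le1518Q^{-16}\}$. Since $f_i$ is a monic quartic, $J_i$ has at most two components. On $J_i$ we have $|f_i|\le1518Q^{-16}$, so each point of $J_i$ is within $1518^{1/4}Q^{-4}<6.25\,Q^{-4}$ of one of the four complex roots. This gives the length bound. ∎

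#### Guards, Markers and Baits

Fix a node $v=(p_1,\dots,p_{k-1})$. We attach to it finitely many tests, which we say have level $k$. Let $K$ be the polytope defined by the following inequalities, for all $i$ and $\ell$.

- **(K1)** $0\le\lambda\le1$, $\ |a_{i\ell}|\le7$, $\ 0\le\beta_i,\tilde\beta_i\le Q^3$, $\ \Sigma\le Q^7$, and $\sum_i\tilde\sigma_i\le Q^7$.
- **(K2)** $\phi_i(z)\ge0$ and $\tilde\phi_i(z)\ge0$ for every multiple $z$ of $1/2$ in $[0,Q^3]$.
- **(K3)** $\phi_i(z(L))\le Q^{15}\big(f_i(x)+f_i(x')+1-\lambda\big)$ for every line $L$ of level $k$ and all grid points $x,x'$ in two different trimmed cells of $L$.
- **(K4)** $f_1(x)\ge\lambda Q^{-12}$ for every grid point $x\in L_1^\circ(p_j)$ and every $j<k$.

The grid here is always that of level $k$. There are at most $qQ^{32}=q^{385}$ inequalities. Taking $z=0$ in (K2) gives $\sigma_i,\tilde\sigma_i\ge0$, so $K\subset[-Q^7,Q^7]^{265}$.

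Write each inequality as $g\le0$. The coefficients of $\sigma_1,\dots,\sigma_D$ in $g$ never have mixed signs. For a small $\tau>0$, the *guard* of this inequality is
$$\begin{cases}g-\tau(1+\Sigma),\ \text{ with prescribed label }0,&\text{if none of these coefficients is positive},\\ -g+\tau(Q^7+1-\Sigma),\ \text{ with prescribed label }1,&\text{otherwise.}\end{cases}$$
On $K$, every guard is nonzero and has its prescribed label.

Let $g_0=\lambda-1-\tau(1+\Sigma)$ be the guard of $\lambda\le1$. For each choice $p$ at level $k$ and each $z\in\{1,\dots,Q^3\}^D$, define the *marker* and the *bait*
$$m_p=\frac15-\sum_i\phi_i(z_i(p)),\qquad b_z=g_0+\sqrt\tau\Big(\frac15-\sum_i\tilde\phi_i(z_i)\Big).$$

Let $\hat p$ be the parameter with $\beta_i=z_i(p)$, $\sigma_i=z_i(p)^2$, and all other coordinates zero. Call two cube points *separated* if they lie in different level-$k$ cells in every coordinate. Given $y$, call a cube point $u$ *pinned* if $f_i(u_i)\le qQ^{-16}$ for all $i$.

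**Lemma 2.** *For sufficiently small $\tau$, the following hold.*

*(a) Every guard, marker and bait has a negative coefficient on every $\sigma_i$, and is nonzero at every $\hat p$. At $\hat p$, the guards have their prescribed labels, the baits are negative, and $m_p$ is the only positive marker.*

*(b) If $w$ gives all guards their prescribed labels, then $w$ is a positive multiple of some $(1,y)$ with $y$ within distance $1$ of $K$. At most one marker and at most one bait are positive at $y$.*

*(c) If in addition a bait is positive at $y$, then no pinned point lies in $G(p_1,\dots,p_j)$ for $j<k$. Moreover, if $G(v,p)$ contains two separated pinned points, then $m_p(y)>0$.*

*(d) Let $u,u'\in G(v,p)$ and $z\in\{1,\dots,Q^3\}^D$. Let $y$ have $f_i(x)=(x-u_i)^2(x-u_i')^2$, $\ \tilde\beta_i=z_i$, $\ \tilde\sigma_i=z_i^2$, and $(\beta,\sigma)$ as in $\hat p$. Then $y\in K$, $m_p(y)>0$ and $b_z(y)>0$.*

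*Proof.* (a) The claim about coefficients holds for $\tau<1$. We have $\hat p\in K$, because there the left side of (K3) is at most $(qQ)^2\le Q^3$ and the right side is $Q^{15}$. The other inequalities are immediate. Finally, $b_z(\hat p)\le-1+\sqrt\tau/5$, $\ m_p(\hat p)=1/5$, and $m_{p'}(\hat p)\le-4/5$ for $p'\ne p$.

(b) Consider the cone on which all the homogenized inequalities $g(w)\le0$ hold. On it, (K1) gives $e\ge0$, and (K1) and (K2) give $w=0$ when $e=0$. Its nonzero elements are therefore the positive multiples of $\{1\}\times K$.

A vector $w$ that labels the guards correctly is nonzero, because some guard has label $1$. Normalize it to unit length. As $\tau\to0$, every limit point of such vectors lies in the cone. By compactness, for small $\tau$ all such vectors have $e>0$, and after scaling to $e=1$ their distance to $K$ tends to zero uniformly.

For distinct $z,z'\in\{1,\dots,Q^3\}^D$, (K2) shows that on $K$,
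$$\sum_i\phi_i(z_i)+\sum_i\phi_i(z_i')=2\sum_i\phi_i\Big(\frac{z_i+z_i'}2\Big)+\frac{|z-z'|^2}2\ge\frac12.$$
Close to $K$ this sum exceeds $2/5$, so two markers cannot both be positive. Since $g_0\le0$, a positive bait $b_z$ requires $\sum_i\tilde\phi_i(z_i)<1/5$. The same argument thus applies to baits.

(c) A positive bait gives $\lambda\ge1-o(1)$ as $\tau\to0$, uniformly in $y$. By compactness, for small $\tau$ there is a point $\bar y\in K$ with $\bar\lambda=1$ such that $|f_i-\bar f_i|\le Q^{-16}$ on $[0,1]$ and $|m_p(y)-m_p(\bar y)|<1/10$ for all $p$.

Suppose $u$ is pinned and $u_i$ lies in a trimmed cell of level at most $k$. That trimmed cell contains a grid point $x$ within $Q^{-16}$ of $u_i$. As $\bar f_i$ is $46$-Lipschitz,
$$\bar f_i(x)\le(q+47)Q^{-16}\le2qQ^{-16}.$$
If $u$ were in an earlier patch, this would contradict (K4) for $i=1$. For two separated pinned points of $G(v,p)$, (K3) gives $\bar\phi_i(z_i(p))\le4q/Q$ for all $i$. Thus $m_p(\bar y)\ge1/5-4Dq/Q>1/10$, and $m_p(y)>0$.

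(d) Here $\lambda=1$ and $|a_{i\ell}|\le6$, and (K1) and (K2) are immediate.

For (K3), note that $f_i\ge0$. If $L=L_i(p)$, the left side is zero. Otherwise one of $x,x'$ lies in a trimmed cell outside $L_i(p)$, and so is at distance at least $Q^{-3}$ from both $u_i$ and $u_i'$. The right side is then at least $Q^{15}Q^{-12}=Q^3$, which bounds the left side.

For (K4), the coordinates $u_1,u_1'$ lie outside $L_1(p_j)$, hence at distance at least $Q^{-3}$ from $L_1^\circ(p_j)$.

Lastly, $m_p(y)=1/5$ and $b_z(y)\ge\sqrt\tau/5-\tau(1+Q^7)>0$. ∎

We fix such a $\tau$ for each node.

#### Nesting the Levels

We now place the tests of all nodes in one space, by giving each node $v$ its own affine coordinates $y^v$. The root uses the original coordinates. For a choice $p$ at level $k$, we obtain $y^{(v,p)}$ from $y^v$ by
$$\beta_i\mapsto\frac{\beta_i-z_i(p)}{R_k},\qquad \sigma_i\mapsto\frac{\phi_i(z_i(p))}{R_k^2},$$
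and by dividing all other coordinates by $R_k$. The number $R_k>0$ is chosen below. From now on, the tests of $v$ are evaluated at $y^v$.

These changes of coordinates preserve the signs of cube points and fences. They also preserve the set $\Pi$ on which $\sigma_i=\beta_i^2$ for all $i$ and all remaining coordinates vanish. For $v$ of depth $k-1$, put
$$U_v=\{y:\|y^v\|_\infty\le2Q_k^7\}.$$

**Lemma 3.** *The numbers $R_k$ can be chosen so that:*

*(a) $U_{(v,p)}\subset U_v$, and on $U_{(v,p)}$ the tests of $v$ have the same signs as when $y^v=\hat p$;*

*(b) for distinct nodes $v,v'$ of equal depth, $U_v$ and $U_{v'}$ are disjoint, and all tests of $v'$ are negative on $U_v$;*

*(c) there is a vector $w_0$ at which all cube points, fences and tests of nodes are negative.*

*Proof.* Let $w_0$ have $e=0$, $\sigma_i=1$, $\lambda=a_{i0}=\xi$, and all other coordinates zero. Cube points and fences are negative at $w_0$ for every $\xi>0$. By Lemma 2(a), so are the tests of the root when $\xi$ is small. Fix such a $\xi$.

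Suppose $R_1,\dots,R_{k-1}$ have been chosen, and let $R_k\to0$. Each $U_{(v,p)}$ of depth $k$ shrinks to the point $c_{(v,p)}\in\Pi$ whose $v$-coordinates are $\hat p$. This point is interior to $U_v$, and no test of $v$ vanishes there. This gives (a). The points $c_{(v,p)}$ are distinct, by the induction hypothesis and the distinctness of the $\hat p$. This gives disjointness.

Let $g$ be a test of a node $(v',p')$ of depth $k$, with coefficients $-\kappa_i<0$ on the $\sigma_i$. As an affine function of $y$, $R_k^2\,g$ converges coefficientwise to
$$-\sum_i\kappa_i\,\phi_i(z_i(p')),\quad\text{evaluated at }y^{v'}.$$
On $\Pi$, this limit is negative except at $c_{(v',p')}$. It is also negative at $w_0$, which has $e=0$, $\beta=0$ and all $\sigma_i>0$ in every coordinate system. There are finitely many nodes and tests at this depth, so a small $R_k$ gives (b) and (c). ∎

Divide each of our tests $g$ by $|g(w_0)|$. This changes no label, and it places all of them on the affine hyperplane $\{g:g(w_0)=-1\}$ of the dual of $\mathbb R^{266}$. The restrictions of the maps $g\mapsto g(w)$ to this hyperplane are exactly its affine functions. Identifying the hyperplane with a $265$-dimensional subspace of $\mathbb R^d$ therefore turns tests into points and our classifiers into halfspaces.

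We continue to work with tests. If several of them map to the same point, they receive the same label from every halfspace. Merging them affects neither errors nor the noise bound, and it can only remove information from a learner.

#### The Distributions

At level $k$, the marginal $\pi$ assigns:

- mass $q^{-387}$ to each guard and each fence;
- mass $r=q^{-399}$ to each marker;
- mass $q^{-2}N^{-3}$ to each of the $N^3$ baits of each node.

The total at level $k$ is at most $4/q$. The remaining mass, which is at least $1-\mu/2$ for large $q_1$, is spread uniformly on the cube.

For each $\theta$, the sets $\Pi\cap U_{\theta|k}$ are nonempty, compact and nested. Pick $y_\theta$ in their intersection, and let $h_\theta$ be the halfspace $(1,y_\theta)$. It gives label $0$ to all cube points and fences, since they vanish on $\Pi$. By Lemma 3, it gives label $0$ to all tests of nodes off $\theta$. It labels the tests of $\theta|(k-1)$ as described in Lemma 2(a) for $p=p_k$.

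Under $P_\theta$, draw $X\sim\pi$ and label it by $h_\theta$, with one exception. On the patches along $\theta$, and on the baits of the nodes along $\theta$, the label is changed from $0$ to $1$ with probability $\mu$. The noise of $P_\theta$ is thus bounded by $\mu$.

#### The Error of ERM

**Lemma 4.** *For all large $k$, every $\theta$, every ERM learner and every $n\ge N$,*
$$\mathbf E_\theta\,\mathcal E(\mathsf B_n)\le2r\,\mathbf P\Big\{\mathrm{Bin}\Big(n,\frac{\mu(1-\mu)}N\Big)\le1\Big\}+O(r/q).$$

*Proof.* For $n>q^5N$, (3) gives $\mathbf E_\theta\,\mathcal E(\mathsf B_n)=O(q^{-401}\ln q)=O(r/q)$. So let $N\le n\le q^5N$, and write $h=\mathsf B_n$ and $v=\theta|(k-1)$.

By (3), outside an event of probability $n^{-2}=O(r/q)$ we have $\rho(h)\le C\ln n/n<q^{-387}$. We assume this bound from now on. Then $h$ labels the guards of $v$ and the fences of level $k$ correctly. By Lemma 2(b), it has a parameter $(1,y)$ with $y\in U_v$ and with $\lambda\le2$ in $v$-coordinates. By Lemma 3, it agrees with $h_\theta$ on the tests of every other node of depth at most $k-1$.

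Next, $h$ gives label $1$ to at most one bait and one marker of $v$. By Lemma 1, it gives label $1$ to a subset of the cube of volume at most $50^DN^{-4}$. Levels above $k$ have total mass $O(q^{-1000})$. Therefore
$$\mathcal E(h)\le2r\,\mathbf 1\{h\text{ gives }m_{p_k}\text{ label }0\}+O(r/q). \tag{4}$$

Each of the following properties of the sample fails with probability $O(1/q)$.

1. No sample point belongs to a level above $k$ or lies in a patch $G(\theta|j)$ with $j>k$. The failure probability is $O(nq^{-1000})$.
2. No bait of $v$ is drawn twice, and some bait of $v$ is drawn with label $1$. The failure probability is at most $n^2N^{-3}+\exp(-\mu nq^{-2})$.
3. There are no three sampled cube points such that, in every coordinate, two of them are within $50Q^{-4}$. The failure probability is at most $n^3(300Q^{-4})^D=O(q^{15}/N)$.
4. Any two sample points in $G(\theta|k)$ are separated. The failure probability is at most $n^2D/(N^2Q)\le Dq^{-2}$.

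Suppose all four hold, and suppose the sample contains two points $u,u'\in G(\theta|k)$ with label $1$. We show that the indicator in (4) vanishes.

Minimizing mistakes is the same as maximizing the score
$$W(h')=\sum_{t\le n}(2Y_t-1)h'(X_t).$$
Let $Z$ be the number of draws of the marker $m_{p_k}$ of $v$. Let $W_0$ be the score of $h_\theta$ on the sample points that are neither cube points nor markers or baits of $v$.

Take the parameter of Lemma 2(d), in $v$-coordinates, for $u,u'$ and a bait drawn with label $1$. Subtract a small positive number from each $a_{i0}$, and call the resulting classifier $h^\circ$. The guards keep their labels, and the chosen marker and bait stay positive. Almost surely, the coordinates of the sampled cube points are distinct and off the grid. So $h^\circ$ respects the fences of level $k$, and $u,u'$ are the only sampled cube points that it labels $1$. By Lemmas 2(b) and 3 and properties 1 and 2,
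$$W(h^\circ)=W_0+Z+1+2.$$

Now consider $h$. The points counted in $W_0$ contribute exactly $W_0$ to its score. The markers of $v$ contribute at most $Z$, and the baits of $v$ at most $1$. The cube contributes at most $2$. Indeed, among three points of $J_1\times\dots\times J_D$, two lie in the same interval of $J_i$ for each $i$, which property 3 excludes.

Since $W(h)\ge W(h^\circ)$, all these bounds are attained. In particular, $h$ gives label $1$ to a bait and to two cube points whose observed labels are $1$. These two points are pinned, by Lemma 1 and $1518\lambda\le q$. By property 1 and the first part of Lemma 2(c), both lie in $G(\theta|k)$. By property 4 and the second part of Lemma 2(c), $h$ gives $m_{p_k}$ label $1$.

Finally, by (2), each draw is a point of $G(\theta|k)$ with label $1$ with probability at least $\mu(1-\mu)/N$. Taking expectations in (4) proves the lemma. ∎

#### Coupling

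Let $\theta$ now be random, with independent and uniformly distributed choices.

**Lemma 5.** *For every active learner $\mathsf A$, level $k$ and budget $n$, there are nonnegative functions $\nu(\theta)$ and $\delta(\theta)$, with means at most $n/N$ and $(n+1)/(qN)$ respectively, such that*
$$\mathbf E_\theta\,\mathcal E(\mathsf A_n)\ge r\big((1-\mu)^{\nu(\theta)}-\delta(\theta)\big).$$

*Proof.* Let $v=\theta|(k-1)$ and $\eta_\theta(x)=P_\theta\{Y=1\mid X=x\}$. Obtain $\eta_v$ by setting $\eta_\theta$ to zero on the markers of $v$, on all tests of levels above $k$, and on the patches $G(\theta|j)$ with $j\ge k$. The result depends on $\theta$ only through $v$.

Run $\mathsf A$ twice, with the same pool and the same internal randomness. Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$. The *real run* uses the labels $\mathbf 1\{V_t\le\eta_\theta(X_t)\}$, and the *reference run* uses $\mathbf 1\{V_t\le\eta_v(X_t)\}$. Given $v$, the reference run is independent of $p_k,p_{k+1},\dots$.

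Let $M$ be the number of indices $t$ requested in the reference run with $X_t\in G(\theta|k)$, and put $\nu(\theta)=\mathbf E[M\mid\theta]$. Given $v$, a fixed point lies in this patch with probability at most $1/N$. So $\nu$ has mean at most $n/N$.

Let $F$ be the event that the reference run does one of two things:

- it requests a point outside $G(\theta|k)$ at which $\eta_\theta\ne\eta_v$;
- its output agrees with $h_\theta$ on all markers of $v$.

Put $\delta(\theta)=\mathbf P(F\mid\theta)$. For a fixed test of a node, $\eta_\theta\ne\eta_v$ is possible for at most one of the $qN$ values of $p_k$. A fixed cube point lies in a later patch with probability at most $\sum_{j>k}1/N_j\le1/(qN)$. A fixed output is correct on the markers for at most one value of $p_k$. So $\delta$ has mean at most $(n+1)/(qN)$.

The reference run does not depend on the variables $V_t$ with $X_t\in G(\theta|k)$. Given $\theta$, the real labels of its $M$ requests in that patch are therefore all $0$ with probability
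$$\mathbf E[(1-\mu)^M\mid\theta]\ge(1-\mu)^{\nu(\theta)},$$
by Jensen's inequality. If this happens and $F$ does not, the two runs coincide, and the real output mislabels a marker. Markers are noiseless and $h_\theta$ is the Bayes classifier, so the excess error is then at least $r$. ∎

#### Completing the Proof

Set
$$n_k^+=\Big\lceil\frac{N\ln q}{2\mu(1-\mu)}\Big\rceil,\qquad n_k^-=\Big\lfloor\frac{(1-\mu)^2N\ln q}{2\mu}\Big\rfloor,\qquad \epsilon_k=r\,q^{-1/2+\mu^2/8}.$$
For all $n\ge n_k^+$, the binomial probability in Lemma 4 is $O(q^{-1/2}\ln q)$. Hence, for all large $k$ and every $\theta$,
$$\Lambda_{\mathsf B}(\epsilon_k,P_\theta)\le n_k^+. \tag{5}$$

Apply Lemma 5 to $\mathsf A$ with $n=n_k^-$. By Markov's inequality, $\nu(\theta)\le(1+\mu)n_k^-/N$ with probability at least $\mu/(1+\mu)$, and $\delta(\theta)\le q^{-1/2}$ with probability $1-o(1)$. Since $1-\mu\ge \exp(-\mu/(1-\mu))$, the first event gives $(1-\mu)^{\nu(\theta)}\ge q^{-1/2+\mu^2/2}$. So for large $k$, with probability at least $\mu/2$,
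$$\mathbf E_\theta\,\mathcal E(\mathsf A_{n_k^-})\ge\tfrac12\,r\,q^{-1/2+\mu^2/2}>\epsilon_k^{1-\gamma}. \tag{6}$$
The last step uses $\epsilon_k\ge q^{-400}$, which gives $\epsilon_k^{-\gamma}\le q^{\mu^2/4}$. By Fatou's lemma, with probability at least $\mu/2$, inequality (6) holds for infinitely many $k$.

For nontriviality, apply Lemma 5 to $\mathsf B$, viewed as an active learner, with $n=N/q$. The probability that $\nu(\theta)>1$ or $\delta(\theta)>1/4$ is $O(1/q)$, which is summable over $k$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\mathbf E_\theta\,\mathcal E(\mathsf B_{N/q})\ge r/2$ for all large $k$. For such $k$ and $r_{k+1}/2\le\epsilon<r_k/2$, this yields
$$\Lambda_{\mathsf B}(\epsilon,P_\theta)>q_k^{395}\ge\epsilon^{-1/2000}. \tag{7}$$

Choose $\theta$ such that (7) holds for all small $\epsilon$ and (6) holds infinitely often. By (5) and (7), $P_\theta$ is nontrivial for $\mathsf B$. Whenever (6) holds, $\Lambda_{\mathsf A}(\epsilon_k^{1-\gamma},P_\theta)>n_k^-$. Since $n_k^-/n_k^+\to(1-\mu)^3$, this proves (1) and Theorem 1. ∎

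## 3 Discussions

### 3.1 The best guaranteed saving

For a family $\mathcal P$ of distributions, the best guaranteed ratio of label complexities is
$$R(\mathcal P):=\inf_{\mathsf A,\mathsf B}\ \sup_{P}\ \inf_{c\ge1}\ \limsup_{\epsilon\to0}\frac{\Lambda_{\mathsf A}(c\epsilon,P)}{\Lambda_{\mathsf B}(\epsilon,P)}.$$
Here $\mathsf A$ ranges over active learners, $\mathsf B$ over ERM learners, and $P$ over the members of $\mathcal P$ that are nontrivial for $\mathsf B$. Let $\mathcal P_\mu$ be the family with noise bounded by $\mu$. The noiseless theorem of Hanneke (2012) implies $R(\mathcal P_0)=0$.

**Corollary 1.** *For $d\ge265$, we have $R(\mathcal P_\mu)=1$ for every $0<\mu<1/2$. The same holds for the family of all distributions.*

*Proof.* Taking $\mathsf A=\mathsf B$ gives $R\le1$. Each of these families contains $\mathcal P_{\mu'}$ for all small $\mu'>0$, so Theorem 1 gives $R\ge(1-\mu')^3$. Let $\mu'\to0$. ∎

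### 3.2 Marginals with a density

Our marginal is singular, and nearly all of its mass lies on the boundary of the target halfspace. Some singularity is necessary.

**Theorem 2.** *For every $d$, there are an ERM learner $\mathsf B$ and an active learner that activizes $\mathsf B$ on the family of distributions with bounded noise whose marginal has a Lebesgue density.*

We include this to mark the limits of Theorem 1, and claim no new technique for it. The active learner reproduces ERM on a large sample by requesting only the labels on which near-optimal classifiers disagree, as in Dasgupta, Hsu and Monteleoni (2007). For halfspaces under a density, that region has vanishing mass (see Hanneke, 2014). The appendix gives a full proof.

### 3.3 ERM and its upper bounds

Theorem 1 is consistent with the improvements of Hanneke (2012, 2025), which concern upper bounds and minimax rates for passive learning. In our construction, ERM reaches excess error about $q^{-399.5}$ with about $q^{396}$ examples. This is polynomially smaller than the bound in (3). Improving on the guarantee for ERM and improving on ERM itself are therefore different tasks, even for linear classifiers.

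The theorem is also consistent with Yang and Hanneke (2013). Uniform noise has no location that could reveal anything about the target. Our noise rate takes only the two values $0$ and $\mu$, and the set on which it equals $\mu$ encodes the target.

## 4 Summary

We have determined the best guaranteed label saving over ERM for halfspaces in dimension at least $265$. Without noise, a vanishing fraction of the labels suffices. Under any positive noise bound, no fixed fraction can be saved on all distributions. This holds for every tie-breaking rule, and even for active learners that know the marginal, return arbitrary classifiers, and are allowed polynomially larger error.

Three questions remain. We do not know the smallest dimension in which activization fails. Our lower bound holds along a sparse sequence of accuracies, and we do not know whether a constant-factor lower bound can hold at all small accuracies. Finally, Theorem 2 relies on the optimal classifier being essentially unique, and we do not know whether a density is enough under arbitrary noise.

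## Appendix A. Proof of Theorem 2

**(The learners)** Enumerate the set $\mathcal H'$ of halfspaces with rational coefficients. It realizes every labeling of a finite set that $\mathcal H_d$ realizes. Let $\mathsf B$ return the first empirical minimizer in $\mathcal H'$. For $V\subset\mathcal H'$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree.

With budget $n$, the learner $\mathsf A$ first requests $\lfloor n/2\rfloor$ labels. It forms the set $V$ of members of $\mathcal H'$ whose empirical error rate is within $n^{-1/4}$ of the minimum. It computes $\Delta=P\{X\in\mathrm{DIS}(V)\}$ from an infinite part of the pool reserved for this purpose, and sets
$$m=\Big\lfloor \frac{n}{4\max(\Delta,1/n)}\Big\rfloor.$$
It then takes $m$ fresh points and requests the labels of those in $\mathrm{DIS}(V)$. It returns the first member of $V$ with the fewest mistakes on these labels. If the budget runs out, it returns an arbitrary classifier.

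**(The disagreement region)** Let $V_n=\{h\in\mathcal H':\mathcal E(h)\le2n^{-1/4}\}$ and $\Delta_n=P\{X\in\mathrm{DIS}(V_n)\}$. We show that $\Delta_n\to0$.

For $j\in\{0,1\}$, let $T_j$ be the support of the marginal restricted to $\{h^\star=j\}$. The boundary of a convex set has Lebesgue measure zero. So almost every $x$ with $h^\star(x)=j$ is interior to the convex hull of $T_j$, and hence to the convex hull of finitely many points of $T_j$.

Take balls around these points, small enough that $x$ lies in the convex hull of any selection of one point from each ball. Both label regions of a halfspace are convex. A halfspace $h$ with $h(x)\ne j$ must therefore give label $1-j$ to one entire ball. This bounds $\rho(h)$, and thus $\mathcal E(h)$, below by a positive number independent of $h$. Almost every $x$ consequently leaves the decreasing sets $\mathrm{DIS}(V_n)$, which proves the claim.

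**(Comparison with ERM)** We have $\lfloor n/4\rfloor\le m\le n^2$. By the Vapnik–Chervonenkis inequality and Chernoff's bound, the following hold outside an event of probability $O(\exp(-c\sqrt n))$, for some $c>0$:

- on both samples, all empirical error rates are within $n^{-1/4}/8$ of the true ones;
- the second stage makes at most $n/2$ requests.

The bound on the first sample implies that $V\subset V_n$, and that $V$ contains every $h\in\mathcal H'$ with $\mathcal E(h)\le n^{-1/4}/2$. The bound on the second then implies that $V$ contains every empirical minimizer in $\mathcal H'$ for the $m$ fresh points. Members of $V$ agree on the points whose labels were not requested, so $\mathsf A$ returns exactly the output of $\mathsf B$ on those $m$ points.

The number $m$ is independent of the fresh points. With $M_n=\lfloor n/(4\max(\Delta_n,1/n))\rfloor$, we conclude that
$$\mathbf E\,\mathcal E(\mathsf A_n)\le\sup_{m\ge M_n}\mathbf E\,\mathcal E(\mathsf B_m)+O(\exp(-c\sqrt n)).$$
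Since $M_n/n\to\infty$, for every $t>0$ and all small $\epsilon$,
$$\Lambda_{\mathsf A}(2\epsilon,P)\le t\,\Lambda_{\mathsf B}(\epsilon,P)+O(\ln^2(1/\epsilon)).$$
For nontrivial $P$, the last term is $o(\Lambda_{\mathsf B}(\epsilon,P))$. As $t$ is arbitrary, $\mathsf A$ activizes $\mathsf B$. ∎
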